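\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}

\begin{document}

\title[Memoryless Stabilization of PIDEs]{Memoryless Stabilization of Parabolic
Integro-Differential Equations by One and by Two Actuators:\\
Application to Viscoelastic Fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best decay rate $\gamma_*$ that a feedback $u(t)=-Ky(t)$, with no
access to the past, can give to a self-adjoint parabolic equation with memory
kernel $e^{-\delta t}$. We assume that the actuators satisfy the Hautus
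condition on the slow modes and excite infinitely many modes. With two or more
independent actuators, $\gamma_*=\delta+1$, which no control can improve. With
one actuator, $\gamma_*$ exceeds $\delta$, but it can be arbitrarily close to
$\delta$. If the spectrum is simple, obeys a Weyl law in dimension $d$ and is
fully excited, then for small viscosity $\nu$ the excess $\gamma_*-\delta$ is of
order $\nu^{d/2}$ for $d\ge3$, of order $\nu/\log(1/\nu)$ for $d=2$, and
exponentially small in $\nu^{-1/2}$ for $d=1$. The results are applied to the
linearized Oldroyd and Jeffreys fluids.
\end{abstract}

\maketitle

\section{Introduction}

A viscoelastic fluid stores its past in its elastic stress. It is natural to ask
how much is lost by a controller which sees only the present velocity. We study
this question for the parabolic integro-differential equation (PIDE) of
Dharmatti, Manna and Mukherjee \cite{DMM},
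\begin{equation}\label{pide}
\frac{dy}{dt}+Ay(t)+\int_0^te^{-\delta(t-t')}Ay(t')\,dt'=Bu(t),
\qquad y(0)=y_0 .
\end{equation}
Here $\delta>0$, and $H$ is an infinite dimensional real Hilbert space with norm
$|\cdot|$ and inner product $(\cdot,\cdot)$. The operator $A$ is self-adjoint and
positive definite in $H$, with compact resolvent. Its eigenvalues are
$\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenvectors $\phi_j$. The
control operator is $Bu=\sum_{i=1}^mu_ib_i$, where the \emph{actuators}
$b_1,\dots,b_m\in H$ are linearly independent.

By a \emph{memoryless feedback} we mean a law $u(t)=-Ky(t)$ with a constant
$K\in\mathcal L(H,\R^m)$. Let $\gamma_*$ be the supremum of the numbers $\gamma$
for which some memoryless feedback and some $C$ give
\[
|y(t)|\le Ce^{-\gamma t}|y_0|\qquad\text{for all } t\ge0,\ y_0\in H .
\]
Put $\omega_0=\delta+1$. We shall use two hypotheses.
\begin{itemize}
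\item[(H1)] $B^*\phi\ne0$ for every eigenvector $\phi$ of $A$ with eigenvalue at
most $\delta+2$.
\item[(H2)] $B^*\phi_j\neq0$ for infinitely many $j$.
\end{itemize}
The first is the Hautus condition for the modes which do not by themselves decay
faster than $e^{-\omega_0t}$.

Two thresholds appear in \cite{DMM}. Under a rank condition, an open loop control
is constructed there for each $\gamma<\omega_0$, while a memoryless feedback is
proposed only for $\gamma<\delta$. Later work reaches the rates
$\gamma<\omega_0$ by adding the memory integral to the state and feeding it back.
See Akram and Mitra \cite{AM} for the Burgers equation, Sistla, Akram, Mitra and
Natarajan \cite{SAMN} for the heat equation, and \cite{ABM,SN} for related
models. For these laws the Hautus condition suffices, even with one actuator
\cite[Theorem 3.5]{SAMN}. As pointed out in \cite{SN}, they are dynamic when
written in terms of $y$. Khan, Mahajan and Rodrigues \cite{KMR} use explicit
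projection feedbacks for a class of nonautonomous equations. They obtain the rate
$\delta$ of the kernel, and their simulations suggest that feedbacks of their
type cannot exceed it. We know of no work which determines what memoryless
feedback can do between $\delta$ and $\delta+1$.

We show that both thresholds are sharp, and that the number of actuators decides
between them. The main results are the following.
\begin{itemize}
\item If $m\ge2$ and (H1), (H2) hold, then $\gamma_*=\delta+1$, and this rate is
attained (Theorem \ref{two}).
\item If $m=1$ and (H1) holds, then $\gamma_*>\delta$, but $\gamma_*-\delta$ is
bounded above in terms of the reciprocals of the small eigenvalues. A lower bound
of the same form holds when the excited eigenvalues satisfy the M\"untz condition
$\sum1/\lambda=\infty$ (Theorem \ref{one}).
\item Let $m=1$ and $A=\nu A_0$, where the eigenvalues of $A_0$ are simple, are
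all excited, and grow like a multiple of $j^{2/d}$. As $\nu\to0$, the excess
$\gamma_*-\delta$ is of order $\nu^{d/2}$ for $d\ge3$ and of order
$\nu/\log(1/\nu)$ for $d=2$. For $d=1$ its logarithm is of order $-\nu^{-1/2}$
(Theorem \ref{visc}).
\end{itemize}

With two actuators, we write a weak signal into a mode which one actuator does
not touch, and read it back with a large gain. The equation thus supplies the
memory that the controller lacks. Degenerate high gain limits are a known tool in
output pole placement, see Wang \cite{Wang}, and we also use interpolation by
stable units, which goes back to Youla, Bongiorno and Lu \cite{YBL}. With one
actuator, the characteristic equation has a two-to-one symmetry, which forces an
auxiliary holomorphic function almost to omit $0$ and $1$. Obstructions of this
kind are known for the simultaneous stabilization of three plants, see Blondel
\cite{Blondel} and Eremenko \cite{Er}. Here they arise from a single plant. Our
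Lemma \ref{ones} is related to the results of Bergweiler and Eremenko on
Gol'dberg's constants \cite{BE1} and on radially distributed values \cite{BE2}.
The proofs do not use the stabilization theorems of \cite{DMM}.

Section 2 collects classical tools and defines the solution. Section 3 derives
the characteristic equation. Sections 4 and 5 treat several actuators and one
actuator, and Section 6 treats small viscosity. Section 7 contains the
applications to fluids, and Section 8 some further remarks.

\section{Preliminaries}

\subsection{Some results from function theory}
Let $\D$ be the unit disc and $\hat\C$ the Riemann sphere. We write $d_V$ for the
hyperbolic distance in a simply connected domain $V\ne\C$, normalized by
$d_\D(0,z)=\log\frac{1+|z|}{1-|z|}$. A holomorphic function is called \emph{real}
if it commutes with complex conjugation.

\begin{lem}[Schottky]\label{schottky}
If $\Psi$ is holomorphic in $V$, omits $0$ and $-1$, and $\Psi(\xi_0)=1$, then
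$\bigl|\log|\Psi(\xi)|\bigr|\le7\exp d_V(\xi_0,\xi)$ for all $\xi\in V$.
\end{lem}

This is Ahlfors' form of Schottky's theorem \cite{Ahl}, applied to $-\Psi$ and
$-1/\Psi$.

\begin{lem}[Hurwitz, Carath\'eodory]\label{hurwitz}
If $\psi$ is holomorphic in $|z|<R$, omits $1$, and vanishes at $0$ and nowhere
else, then $|\psi'(0)|\le16/R$.
\end{lem}

See Nehari \cite[Chapter VI]{Neh}. The next lemma is a standard form of the
M\"untz--Sz\'asz theorem.

\begin{lem}\label{muntz}
Let $a>0$, and let $\Lambda'\subset(a,\infty)$ have no finite accumulation point
and satisfy $\sum_{\lambda\in\Lambda'}1/\lambda=\infty$. Let $f$ be continuous on
$\{\Re w\ge-a\}\cup\{\infty\}$, holomorphic and real inside, with $f(\infty)=0$.
Then $f$ is a uniform limit of finite real combinations of the functions
$1/(w+\lambda)$, $\lambda\in\Lambda'$.
\end{lem}

\begin{proof}
Let a finite measure $\sigma$ on the half-plane annihilate these functions. Then
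$\int(w+\zeta)^{-1}d\sigma(w)$ is holomorphic for $\Re\zeta>a$ and bounded for
$\Re\zeta>a+1$. Its zeros violate the Blaschke condition, so it vanishes
identically. Hence $\sigma$ annihilates all $(w+a+1)^{-n}$, $n\ge1$, and $f$ is a
uniform limit of combinations of these. Now apply the Hahn--Banach theorem and
take real parts of the coefficients.
\end{proof}

\subsection{Existence of solution}
With $z(t)=\int_0^te^{-\delta(t-t')}y(t')\,dt'$, equation \eqref{pide} becomes
\begin{equation}\label{sys}
y'=-A(y+z)+Bu,\qquad z'=y-\delta z,
\end{equation}
with $z(0)=0$. We also allow $z(0)=z_0\in H$. The free dynamics of the $j$th mode
has the matrix
$M_j=\left(\begin{smallmatrix}-\lambda_j&-\lambda_j\\1&-\delta\end{smallmatrix}\right)$.
Its characteristic polynomial, evaluated at $q-\omega_0$, is
\begin{equation}\label{mode}
q^2+(\lambda_j-\delta-2)q+\omega_0 .
\end{equation}
Thus both eigenvalues $-\mu_j^\pm$ of $M_j$ have real part less than $-\omega_0$
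exactly when $\lambda_j>\delta+2$. We put
\[
N=\#\{j:\lambda_j\le\delta+2\},\qquad S=\sum_{j\le N}\frac1{\lambda_j}.
\]
For large $j$ we have $\mu_j^+-\mu_j^-\sim\lambda_j$, $\mu_j^-\to\omega_0$ and
\[
e^{tM_j}=\frac{e^{-\mu_j^-t}(M_j+\mu_j^+)-e^{-\mu_j^+t}(M_j+\mu_j^-)}
{\mu_j^+-\mu_j^-}.
\]
It follows that
\begin{equation}\label{high}
\|e^{tM_j}\|\le Ce^{-\omega_0t}\qquad\text{uniformly in } j>N,\ t\ge0 .
\end{equation}
So the $M_j$ define a $C_0$-semigroup on $H\times H$. Solutions of \eqref{sys}
are understood as mild solutions. A memoryless feedback is a bounded perturbation
of the generator, so the closed loop is well posed.

\section{Spectral analysis of the closed loop system}

We extend $(\cdot,\cdot)$ bilinearly to the complexification of $H$. Let $s$ be
the Laplace variable. Throughout the paper,
\begin{equation}\label{var}
p=s+\delta,\qquad q=p+1,\qquad \alpha=\frac pq,\qquad
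w=s\alpha=q+\frac{\omega_0}{q}-(\delta+2).
\end{equation}
The Laplace transform of \eqref{pide}, tested against vectors of $D(A)$, reads
\begin{equation}\label{lap}
(w+A)\hat y=\alpha\,(y_0+B\hat u).
\end{equation}
The polynomial \eqref{mode} is $q(w+\lambda_j)$. Note that $\Re q>0$ implies
$\Re w>-\delta-2$. The function $w$ is invariant under the involution
$q\mapsto\omega_0/q$, whereas $\alpha$ is not. A direct computation gives
\begin{equation}\label{syz}
w=\alpha(w-\delta)+\omega_0\alpha^2 .
\end{equation}

Let $X$ be a finite dimensional $A$-invariant subspace containing
$\phi_1,\dots,\phi_N$, and let $P$ be the orthogonal projection onto $X$. For a
feedback with $K=KP$ we define
\[
\mathcal P_K(q)=q^{\dim X}\det\nolimits_X(w+A+\alpha PBK)
=\det\nolimits_X(ps+qA+pPBK).
\]
This is a monic polynomial of degree $2\dim X$.

\begin{lem}\label{red}
If $\gamma\le\omega_0$ and $\mathcal P_K$ has no zero with
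$\Re q\ge\omega_0-\gamma$, then the closed loop satisfies
\begin{equation}\label{decay}
|y(t)|+|z(t)|\le Ce^{-\gamma t}(|y_0|+|z_0|).
\end{equation}
\end{lem}

\begin{proof}
The pair $(Py,Pz)$ solves an autonomous ordinary differential equation whose
characteristic polynomial is $\mathcal P_K(s+\omega_0)$. Hence this pair and $u$
decay at a rate strictly larger than $\gamma$. For the component in
$X^\perp\times X^\perp$, use \eqref{high} and Duhamel's formula.
\end{proof}

That $\omega_0$ is a barrier for bounded feedback of finite rank is known, see
\cite[Remark 3.3]{SAMN}. We give a proof which covers all controls.

\begin{prop}\label{barrier}
There is $y_0\in H$ for which no locally integrable control makes
$e^{\gamma t}y(t)$ bounded for any $\gamma>\omega_0$. In particular,
$\gamma_*\le\omega_0$.
\end{prop}

\begin{proof}
Suppose that such a control exists for $y_0$. Then $\hat y$ is holomorphic near
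$s=-\omega_0$. For $v\in D(A)\cap\ker B^*$, analytic continuation gives
$(\hat y,(ps+qA)v)=p\,(y_0,v)$ there. Put $x=\hat y(-\omega_0)$. The value of this
identity at $q=0$ shows that $\omega_0x+y_0\in\operatorname{ran}B$. Its
derivative shows that $(x,Av)=(g,v)$ for a fixed $g\in H$ and all such $v$. After
adding an element of $\operatorname{ran}B$ to $g$, this holds for all
$v\in D(A)$. Hence $x\in D(A)$ and $y_0\in D(A)+\operatorname{ran}B$. This space
is a countable union of compact sets, so by Baire's theorem it is not all of $H$.
\end{proof}

\section{Stabilization using two or more actuators}

\begin{thm}\label{two}
Let $m\ge2$ and assume {\rm(H1)} and {\rm(H2)}. Then there is a memoryless
feedback, depending on finitely many Fourier coefficients of $y(t)$, for which
\eqref{decay} holds with $\gamma=\omega_0$. Hence $\gamma_*=\delta+1$.
\end{thm}

We first describe a large family of limits of the polynomials $\mathcal P_K$, and
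then find a stable member of this family.

\subsection{Decoupling of the actuators}
Assume the hypotheses of the theorem. By (H2), the vectors $e\in\R^m$ for which
$Be$ is a finite combination of eigenvectors form a proper subspace $Z$. Since
$B$ is injective and $m\ge2$, two of the vectors $B^*\phi_j$ are linearly
independent. The two hyperplanes orthogonal to them span $\R^m$, so one of them
is not contained in $Z$. Thus there are $e_1\notin Z$ and an eigenvector $\phi$
with $B^*\phi\ne0$ and $(Be_1,\phi)=0$.

Complete $e_1$ to a basis $e_1,\dots,e_m$. Let $Y_j$ be the closed span of the
projections of $Be_1,\dots,Be_j$ onto the eigenspaces of $A$, let $Y_0=\{0\}$,
and put $H_j=Y_j\ominus Y_{j-1}$. Discard the indices with $H_j=\{0\}$ and
renumber the others $1,\dots,r$. The spaces $H_j$ reduce $A$ and have the
following properties.
\begin{itemize}
\item $Be_j\in H_1\oplus\dots\oplus H_j$. The eigenvalues of $A$ in $H_j$ are
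simple, and $Be_j$ has a nonzero component along each eigenvector in $H_j$.
\item $\dim H_1=\infty$, because $e_1\notin Z$.
\item $r\ge2$, because $\phi$ is orthogonal to $Y_1$ and not to $Y_m$.
\item $H_1\oplus\dots\oplus H_r$ contains $\phi_1,\dots,\phi_N$, by (H1).
\end{itemize}
Let $X_j\neq\{0\}$ be spanned by finitely many eigenvectors in $H_j$, including
all those with eigenvalue at most $\delta+2$. Put $X=X_1\oplus\dots\oplus X_r$
and $\chi_j(w)=\det_{X_j}(w+A)$.

\begin{lem}\label{dec}
Let $F(w)$ be an $r\times r$ matrix of real rational functions vanishing at
infinity, such that each $\chi_jF_{ij}$ is a polynomial. Then
$q^{\dim X}\chi_1\cdots\chi_r\det(I+\alpha F)$ is a coefficientwise limit of
polynomials $\mathcal P_K$.
\end{lem}

\begin{proof}
Let $c_j$ be the component of $Be_j$ in $X_j$. By partial fractions, we can choose
the component in $X_j$ of a vector $k_i\in X$ so that
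$F_{ij}=(k_i,(w+A)^{-1}c_j)$. Let $T_\varepsilon$ act on $X_j$ as multiplication
by $\varepsilon^{-j}$, and put
\[
K_\varepsilon y=\sum_{j=1}^r\varepsilon^j\,(k_j,T_\varepsilon Py)\,e_j .
\]
The map $T_\varepsilon$ commutes with $A$. Since
$PBe_j\in X_1\oplus\dots\oplus X_j$, we have
$\varepsilon^jT_\varepsilon PBe_j\to c_j$ as $\varepsilon\to0$. So
$T_\varepsilon PBK_\varepsilon T_\varepsilon^{-1}$ tends to the map
$R:x\mapsto\sum_j(k_j,x)c_j$. Finally,
$\det_X(w+A+\alpha R)=\chi_1\cdots\chi_r\det(I+\alpha F)$.
\end{proof}

\subsection{Construction of a stable characteristic polynomial}
Call a real Laurent polynomial $E(q)$ \emph{stable of order $l$} if $q^lE$ is a
monic polynomial of degree $2l$ with all its zeros in $\Re q<0$. Products of
stable Laurent polynomials are stable. By \eqref{mode}, $w+L$ is stable of order
one when $L>\delta+2$.

The functions $w^i$ ($0\le i\le l$) and $\alpha w^i$ ($0\le i<l$) are linearly
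independent, because $\alpha$ is not invariant under $q\mapsto\omega_0/q$. So
they form a basis of the span of $q^{-l},\dots,q^l$. Hence every real Laurent
polynomial is uniquely of the form $G_0(w)+\alpha G_1(w)$ with real polynomials
$G_0,G_1$. If it is stable of order $l$, then $G_0$ is monic of degree $l$ and
$\deg G_1<l$. In that case also $G_0(0)>0$, since $G_0(0)$ is the value at $q=1$.

\begin{lem}\label{seed}
Let $\rho$ be a monic polynomial of degree $n_0\ge1$ whose zeros are real and
negative. Then there is a stable $G_0(w)+\alpha G_1(w)$ such that $\rho$ divides
$G_0$.
\end{lem}

\begin{proof}
The polynomial $q^{n_0}\rho(w)$ has degree $2n_0$. It has no zero in $[0,1]$,
since its value at $0$ is $\omega_0^{n_0}$ and $w\ge0$ on $(0,1]$. The principal
root $\alpha^{1/J}$ is real and holomorphic in $q\in\C\setminus[0,1]$, and it
tends to $1$ locally uniformly as $J\to\infty$. Put $E_0=(w+\delta+3)^{n_0}$. Let
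$\ell_J(q)$ be the polynomial of degree less than $2n_0$ which interpolates
$q^{n_0}E_0\,(\alpha^{1/J}-1)$ at the zeros of $q^{n_0}\rho(w)$, with
multiplicities. It is real and tends to $0$. Hence $E=E_0+q^{-n_0}\ell_J$ is
stable for large $J$.

By construction, the Laurent polynomial $E^J-\alpha E_0^J$ is divisible by
$\rho(w)$. Write it as $\rho\,(R_0(w)+\alpha R_1(w))$. Then
$E^J=\rho R_0+\alpha(E_0^J+\rho R_1)$ has the required form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Fix $X_2,\dots,X_r$, and put $\rho=\chi_2\cdots\chi_r$ and $n_0=\deg\rho$. Let
$G_0+\alpha G_1$, of order $l$, be given by Lemma \ref{seed}.

For $2\le j\le r$, let $\theta_j$ be a product of $\deg\chi_j-1$ factors
$w+\lambda$, where the $\lambda$ are eigenvalues of $A$ in $H_1$ larger than
$\delta+2$, and no eigenvalue is used twice overall. For a large integer $n$, let
$\varpi$ be the product of $w+\lambda$ over the $n-n_0$ smallest of the remaining
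eigenvalues in $H_1$. We choose $X_1$ so that
$\chi_1=\varpi\theta_2\cdots\theta_r$. Define $L>0$ by
\begin{equation}\label{L}
L^{n-rl}\,G_0(0)^r=\varpi(0)\rho(0).
\end{equation}
The eigenvalues in $H_1$ tend to infinity, so $\varpi(0)^{1/n}\to\infty$. Thus
$L>\delta+2$ for large $n$, and then
\[
\Delta=(w+L)^{n-rl}(G_0+\alpha G_1)^r
\]
is stable of order $n$.

The polynomial $(w+L)^{n-rl}G_0^r-\varpi\rho$ has degree less than $n$ and is
divisible by $\rho$. By \eqref{L} it vanishes at $0$. So it equals $wR(w)$, where
$\deg R\le n-2$ and $\rho$ divides $R$. By \eqref{syz},
\[
wR=\alpha(w-\delta)R+\alpha^2\omega_0R .
\]
We expand $\Delta$ by the binomial formula and insert this identity. Since
$r\ge2$, we obtain
\[
\Delta=\varpi\rho+\sum_{i=1}^r\alpha^iQ_i(w),\qquad \deg Q_i\le n-i,\qquad
\rho\mid Q_i\ \text{ for } i<r .
\]
Define $F$ by
\[
F_{j-1,j}=\frac{\theta_j}{\chi_j}\quad(2\le j\le r),\qquad
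F_{i1}=(-1)^{i-1}\frac{Q_i}{\varpi\rho}\prod_{j=2}^i\frac{\chi_j}{\theta_j}
\quad(1\le i\le r),
\]
with all other entries zero. Every entry is $O(1/w)$ at infinity, and
$\chi_1F_{i1}=\pm Q_i\prod_{j>i}\theta_j/\chi_j$ is a polynomial. So Lemma
\ref{dec} applies. Moreover,
\[
\det(I+\alpha F)=1+\sum_{i=1}^r(-1)^{i-1}\alpha^iF_{12}\cdots F_{i-1,i}F_{i1}
=\frac{\Delta}{\varpi\rho}.
\]
Therefore $\chi_1\cdots\chi_r\det(I+\alpha F)=\theta_2\cdots\theta_r\Delta$ is
stable of order $\dim X$. By Lemma \ref{dec}, some $\mathcal P_K$ has all its
zeros in $\Re q<0$. Lemma \ref{red} and Proposition \ref{barrier} finish the
proof.
\end{proof}

\section{Stabilization using a single actuator}

In this section $m=1$, $Bu=ub$, and (H1) holds. Then $\lambda_1,\dots,\lambda_N$
are simple. We assume $N\ge1$, since otherwise $K=0$ already gives the rate
$\omega_0$. Note that $1\le N\le(\delta+2)S$. Let $\Lambda$ be the set of distinct
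eigenvalues whose eigenspace is not orthogonal to $b$, and put
\[
p_0=\sqrt{1+\delta}-1 .
\]
The positive constants $c$, $C$ and the constants implied in $O(\cdot)$ depend
only on $\delta$.

\begin{thm}\label{one}
Under these assumptions the following estimates hold.
\begin{itemize}
\item[(i)] $\displaystyle\gamma_*-\delta\ge\frac{c}{S^2}\prod_{j\le N}
\frac{\lambda_j}{2\delta+5}$. In particular, $\gamma_*>\delta$.
\item[(ii)] $\displaystyle(\gamma_*-\delta)\sum_{j\ge2}
\Bigl(\frac{p_0^2}{\lambda_j}-1\Bigr)_+\le C$.
\item[(iii)] If $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, then
$\gamma_*-\delta\ge c/S$.
\end{itemize}
\end{thm}

\subsection{Reduction to a scalar problem}
Put
\[
\chi(w)=\prod_{j\le N}(w+\lambda_j),\qquad L=2\delta+5,\qquad
\Theta_0(w)=\frac{\chi(w)}{(w+L)^N}.
\]
We have $|\Theta_0|\le1$ for $\Re w\ge-\delta-2$. For $0<\eta<1$, let $\Pi_\eta$
be the compact set $\{\Re p\ge-\eta\}\cup\{\infty\}$.

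\begin{defi}
A finite real sum $f(w)=\sum_{\lambda\in\Lambda}a_\lambda/(w+\lambda)$ is
\emph{$\eta$-admissible} if $\chi(w)(1+\alpha f(w))\ne0$ for $\Re p\ge-\eta$.
\end{defi}

\begin{lem}\label{adm}
If an $\eta$-admissible function exists, then some memoryless feedback gives
\eqref{decay} with $\gamma=\delta+\eta$. Conversely, if
$0<\eta<\gamma_*-\delta$, then an $\eta$-admissible function exists.
Admissibility persists under small changes of finitely many $a_\lambda$.
\end{lem}

\begin{proof}
Given $f$, let $X$ be spanned by $\phi_1,\dots,\phi_N$ and by the projections of
$b$ onto the eigenspaces with $a_\lambda\ne0$. Choose $k\in X$ with
$f=(k,(w+A)^{-1}b)$, and put $Ky=(k,y)$. Then $\mathcal P_K$ is the product of
$q^{\dim X}\chi\,(1+\alpha f)$ and of factors $w+\lambda$ with
$\lambda>\delta+2$. So Lemma \ref{red} applies.

Conversely, let $Ky=(k,y)$ give a rate larger than $\delta+\eta$. Then
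$f=(k,(w+A)^{-1}b)$ is a series of the above form with $\sum|a_\lambda|<\infty$.
Take $y_0=b$. The function $g=1-(k,\hat y)$ is holomorphic near $\Re p\ge-\eta$.
By \eqref{lap} and analytic continuation,
\[
g\,(1+\alpha f)=1,\qquad (w+\lambda_j)(\hat y,\phi_j)=\alpha g\,(b,\phi_j).
\]
The first identity shows that $\chi\,(1+\alpha f)\ne0$ wherever $\chi\ne0$. At a
point where $w=-\lambda_j$ with $j\le N$, we have $\alpha\ne0$, so the second
identity gives $g=0$. Hence $f$ has a pole there, and
$\chi\,(1+\alpha f)=\alpha a_{\lambda_j}\chi'(-\lambda_j)\ne0$.

Thus $\Theta_0(1+\alpha f)$, which equals $1$ at infinity, is continuous and has
no zero on $\Pi_\eta$. It depends continuously, in the uniform norm, on
$(a_\lambda)\in\ell^1$. So we may truncate the series and perturb its
coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}(i)]
Let $\varepsilon>0$ be small in terms of $\delta$. Put
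$h=\varepsilon S^{-2}(w+L)\Theta_0$ and $f=1/h$. We claim that $f$ is
$\eta$-admissible for $\eta=h(0)/2$, which is at most $1/2$. This gives (i). We
must show that $h+\alpha\ne0$ for $\Re p\ge-\eta$.

There is $C_1=C_1(\delta)$ such that $\Theta_0$ and $\alpha$ both lie within
$1/10$ of $1$ when $\Re p\ge-1/2$ and $|w+L|\ge C_1N$. Since $\Re(w+L)>0$, the
quotient $h/\alpha$ is not negative there. So at a zero of $h+\alpha$ we have
$|w+L|<C_1N$, and hence $\alpha=-h=O(\varepsilon/S)$. Then $p=\alpha/(1-\alpha)$
and $w$ are also $O(\varepsilon/S)$, which gives $h(w)=h(0)(1+O(\varepsilon))$.
Therefore $p=-h(0)(1+O(\varepsilon))$, and $\Re p<-\eta$.
\end{proof}

\subsection{The obstruction}

\begin{lem}\label{ones}
Let $\psi$ be real and holomorphic in $\D$, with a simple zero at $0$ and no other
zero. Suppose that the solutions of $\psi=1$ are real numbers
$0<x_1<\dots<x_n<1$. Then $\prod_{j\ge2}(1/x_j)\le C_0$, where $C_0$ is an
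absolute constant.
\end{lem}

\begin{proof}
All constants in this proof are absolute, and we may assume $n\ge2$. Write
$\psi(z)=ze^{2g(z)}$ with $g$ real and holomorphic. On the half-disc
$V=\{\xi\in\D:\Re\xi>0\}$ define
\[
\Psi(\xi)=\xi^2e^{g(\xi^4)},\qquad\text{so that}\qquad\Psi(\xi)^2=\psi(\xi^4).
\]
For $\xi\in V$, the number $\xi^4$ is positive only if $\xi$ is, and then
$\Psi(\xi)>0$. Hence $\Psi$ omits $0$ and $-1$. It equals $1$ at the points
$\xi_j=x_j^{1/4}$.

Let $\Phi:\D\to\C\setminus\{0,-1\}$ be a universal covering with $\Phi(0)=1$.
Write $\Psi=\Phi\circ v$ with $v(\xi_1)=0$. The image of $[\xi_1,\xi_j]$ under
$\Psi$ is a loop in $(0,\infty)$, so it is contractible and $v(\xi_j)=0$ for all
$j$. At $\xi_*=e^{i\pi/4}/2$ the value of $\Psi$ is purely imaginary. Since
$\Re\Phi>0$ near $0$, we get $|v(\xi_*)|\ge c$. If $G_V$ is the Green function of
$V$, the maximum principle gives
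\[
\sum_jG_V(\xi_*,\xi_j)\le-\log|v(\xi_*)|\le C .
\]
By Hopf's lemma, $G_V(\xi_*,t)\ge c\,t(1-t)$ for $0<t<1$. Thus
\begin{equation}\label{bl}
\sum_j\xi_j(1-\xi_j)\le C .
\end{equation}

Next we show that $x_2\ge c$. We may assume $x_2\le1/32$. Since $V$ contains the
disc with diameter $[0,1]$, we have $d_V(\xi_2,\xi)\le\log(1/\xi_2)+C$ on the arc
$|\xi|=1/2$, $|\arg\xi|\le\pi/4$. By Lemma \ref{schottky}, $|\Re g|\le C/\xi_2$
on the circle $|z|=1/16$. So $|g'|\le C/\xi_2$ for $|z|\le1/32$. By Rolle's
theorem, $\psi'(x)=0$ for some $x\in(x_1,x_2)$, and hence
\[
1=-2xg'(x)\le Cx_2^{3/4}.
\]
This proves the claim. It follows that $\log(1/x_j)\le C\xi_j(1-\xi_j)$ for
$j\ge2$, and \eqref{bl} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}(ii)]
Let $0<\eta<\gamma_*-\delta$ and let $f$ be $\eta$-admissible. Put
\[
U(p)=f(w)+\frac1\alpha=f(w)+1+\frac1p=\frac{\chi\,(1+\alpha f)}{\alpha\chi}.
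\]
In $\Re p\ge-\eta$ this rational function has no zeros. Its poles there are $p=0$
and the points where $\chi(w)=0$.

In the variable $p$, the involution $q\mapsto\omega_0/q$ is
$p\mapsto p^*=(\delta-p)/(1+p)$. Its fixed points are $p_0$ and $-2-p_0$, and
$w=-pp^*$. Let $D$ be the open disc with diameter $[-\eta,p_0]$. For $p\in D$ we
have $|q|<\sqrt{\omega_0}$ and $\Re q>0$. Hence $\Re p^*>\Re p>-\eta$, and
$U(p^*)\neq0$. Define
\begin{equation}\label{psi}
\psi(p)=\frac{U(p^*)}{U(p)},\qquad\text{so that}\qquad
1-\psi(p)=\frac{1/p-1/p^*}{U(p)} .
\end{equation}
The second formula holds because $f(w)$ takes the same value at $p$ and at $p^*$.

On $D\setminus\{0\}$, the function $1/p-1/p^*$ is finite and nonzero. So $\psi$ is
holomorphic there, and it equals $1$ exactly where $\chi(w)=0$. At all other
points of $D\setminus\{0\}$, both $U(p)$ and $U(p^*)$ are finite and nonzero. At
$p=0$ the function $\psi$ has a simple zero, with
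\begin{equation}\label{der}
\psi'(0)=U(\delta).
\end{equation}
In $D$, the function $w$ is real only for real $p$, and it decreases from $0$ to
$-p_0^2$ on $[0,p_0]$. Thus the solutions of $\psi=1$ are the points
$p_j\in(0,p_0)$ with $p_jp_j^*=\lambda_j$, one for each $\lambda_j<p_0^2$. Since
$p_0<p_j^*<\delta$,
\begin{equation}\label{pj}
\lambda_j/\delta<p_j<\lambda_j/p_0 .
\end{equation}

The real M\"obius map of $D$ onto $\D$ with $0\mapsto0$ and $p_0\mapsto1$ sends
$p_j$ to the point $x_j$ given by
\[
\frac1{x_j}=1+\frac{2\eta}{p_0+\eta}\Bigl(\frac{p_0}{p_j}-1\Bigr)
\ge1+\frac{2\eta}{\sqrt{\omega_0}}\Bigl(\frac{p_0^2}{\lambda_j}-1\Bigr).
\]
Lemma \ref{ones} now gives
$2\eta\sum_{j\ge2}(p_0^2/\lambda_j-1)_+\le C_0\sqrt{\omega_0}$. Let
$\eta\uparrow\gamma_*-\delta$.
\end{proof}

\subsection{Case of a divergent M\"untz series}
The function $w$ maps the circle $|q|=\sqrt{\omega_0}$ onto the segment
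\[
\mathcal I=[-(2+p_0)^2,\,-p_0^2],
\]
and it maps the exterior of this circle conformally onto
$\hat\C\setminus\mathcal I$. Let $\alpha_+(w)$ be the value of $\alpha$ at the
exterior preimage of $w$. Then $1/\alpha_+$ is real and holomorphic on
$\hat\C\setminus\mathcal I$, is bounded by $1+1/p_0$, and equals $1$ at infinity.

\begin{proof}[Proof of Theorem \ref{one}(iii)]
Let $\eta=\varepsilon/S$, with $\varepsilon$ small in terms of $\delta$. Then
$\eta\le\varepsilon\lambda_1$ and $\eta\le1/2$. Let $\mathcal N$ be the closed
$p_0^2/2$-neighbourhood of $\mathcal I$. Choose $R=R(\delta)\ge\delta+2$ so that
the disc $|w|\le R$ contains $\mathcal N$ and the image of
$\{\Re q\ge1/2,\ |q|\le\sqrt{\omega_0}\}$. Put
\[
\mathcal K=\Bigl\{|w|\le R,\ \Re w\le\frac{\eta(\delta+\eta)}{1-\eta}\Bigr\},
\qquad \Theta(w)=\prod_{j\le N}\frac{\lambda_j+w}{\lambda_j-w}.
\]
Clearly $\mathcal N\subset\mathcal K$. If $x=\Re q\ge1-\eta$ and
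$|q|\le\sqrt{\omega_0}$, then $\Re w\le x+\omega_0/x-\delta-2$. This bound is
largest at $x=1-\eta$, and so $w\in\mathcal K$. On $\mathcal K$ we have
$\Re w\le C\eta\le\lambda_1/2$, whence $|\Theta|\le e^{C\eta S}\le2$.

The function $\log(4\eta)+\sum_{j\le N}\log\frac{w+2R}{\lambda_j-w}$ is real and
holomorphic near the convex set $\mathcal K$. By Runge's theorem, it can be
approximated uniformly on $\mathcal K$ by a real polynomial $G$ in $1/(w+2R)$
without constant term. We choose $G$ so that $h=e^G\chi(w)/(w+2R)^N$ satisfies
\begin{equation}\label{h}
h=4\eta\,\Theta\cdot(1+O(\varepsilon))\qquad\text{on }\mathcal K .
\end{equation}
The function $h$ is holomorphic on $\hat\C\setminus\{-2R\}$, has the same zeros as
$\chi$, and satisfies $h(\infty)=1$.

By Cauchy's formula we can split
\[
h/\alpha_+=h_1+h_2 .
\]
Here $h_1$ is real and holomorphic on $\hat\C\setminus\{-2R\}$, and $h_2$ is real
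and holomorphic on $\hat\C\setminus\mathcal I$ with $h_2(\infty)=0$. Inside
$\mathcal N$, $h_1$ is the Cauchy integral of $h/\alpha_+$ over
$\partial\mathcal N$. By \eqref{h}, $h_1=O(\eta)$ within distance $p_0^2/4$ of
$\mathcal I$. So $h_2=O(\eta)$ there, and hence everywhere by the maximum
principle. It follows that $h_1=O(\eta)$ on $\mathcal K$.

Put $f=(1-h_1)/h$. We claim that
\[
h\,(1+\alpha f)=h+\alpha(1-h_1)
\]
has no zero on $\Pi_\eta$. For $|q|>\sqrt{\omega_0}$, including $q=\infty$, it
equals $\alpha(1+h_2)\ne0$. At a zero with $|q|\le\sqrt{\omega_0}$, we have
$w\in\mathcal K$ and $\alpha=-h/(1-h_1)=O(\eta)$. Then $p$ and $w$ are $O(\eta)$,
so $\Theta(w)=1+O(\varepsilon)$. By \eqref{h}, $p=-4\eta(1+O(\varepsilon))$, which
does not lie in $\Pi_\eta$. This proves the claim.

On $\Re w\ge-\delta-2$, the function $f$ has at most simple poles, at
$-\lambda_1,\dots,-\lambda_N$. Also $f(\infty)=0$, since $h_1(\infty)=1$. Keep the
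principal parts of $f$, and approximate the remainder by Lemma \ref{muntz} with
$\Lambda'=\Lambda\cap(\delta+2,\infty)$. This gives finite sums $\tilde f$ for
which $h(1+\alpha\tilde f)$ is uniformly as close as we wish to $h(1+\alpha f)$ on
$\Pi_\eta$. So some $\tilde f$ is $\eta$-admissible, and Lemma \ref{adm} applies.
\end{proof}

\subsection{Case of a convergent M\"untz series}
The divergence assumption in (iii) cannot be dropped. This will follow from the
next estimate.

\begin{prop}\label{conv}
Suppose that $\sum_j1/\lambda_j<\infty$ and that $A$ has an eigenvalue in
$[p_0^2/4,\,p_0^2/2]$. Put $N_1=\#\{j:\lambda_j\le(2+p_0)^2\}$ and
$w_t=te^{3\pi i/4}$. There is $t_0=t_0(\delta)>0$ such that, for $0<t\le t_0$,
\[
\min\Bigl(\gamma_*-\delta,\ \frac{\lambda_1}\delta\Bigr)\le
C_t\,e^{CN_1t}\prod_{j\ge1}\Bigl|1+\frac{w_t}{\lambda_j}\Bigr|^{-1},
\]
where $C_t$ depends only on $t$ and $\delta$.
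\end{prop}

\begin{proof}
Let $\eta$, $f$, $U$ and $\psi$ be as in the proof of (ii). Put
$U_+=f+1/\alpha_+$ on $\C\setminus\mathcal I$, so that $U_+(w)=U(p^*)$ for
$p\in D$. Let $\Lambda_f=\{\lambda:a_\lambda\ne0\}$. After a small perturbation of
$f$, we may assume that $\lambda_1,\dots,\lambda_N\in\Lambda_f$ and that $U_+$
does not tend to zero at either endpoint of $\mathcal I$.

\emph{Step 1: the values at $0$ and at $w_t$.} By \eqref{der}, \eqref{pj} and
Lemma \ref{hurwitz},
\begin{equation}\label{s1}
|U_+(0)|=|\psi'(0)|\le16/\min(\eta,\lambda_1/\delta).
\end{equation}
Let $D_0\subset D$ be the disc with diameter $[0,p_0]$. The branch of $\sqrt\psi$
in $D_0$ which is positive on the real axis omits $0$ and $-1$. By \eqref{pj}, it
equals $1$ at a point of $[p_0^2/(4\delta),\,p_0/2]$. Since
$w=-\delta p+O(p^2)$, the point $w_t$ has a preimage $p\in D_0$ when $t$ is small.
Lemma \ref{schottky} bounds $1/|\psi|$ at this point in terms of $t$ and $\delta$.
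By \eqref{psi}, $1/U(p^*)=(1/\psi-1)/(1/p-1/p^*)$. Hence
\begin{equation}\label{s2}
|U_+(w_t)|\ge c_t>0,
\end{equation}
where $c_t$ depends only on $t$ and $\delta$.

\emph{Step 2: the zeros.} The zeros $\zeta$ of $U_+$ are finite in number and
symmetric about the real axis. The exterior preimage $q$ of $\zeta$ has $\Re q<1$,
by admissibility. So
\[
\Re\zeta=(1+\omega_0/|q|^2)\Re q-\delta-2<-\delta .
\]
For $t\le\sqrt2\,\delta$ this gives
\[
|\zeta-w_t|\,|\zeta-\bar w_t|\le
\tfrac12\bigl(|\zeta-w_t|^2+|\zeta-\bar w_t|^2\bigr)
=|\zeta|^2+\sqrt2\,t\Re\zeta+t^2\le|\zeta|^2 .
\]
Taking the product over the zeros, with multiplicities, we get
$\prod_\zeta|1-w_t/\zeta|\le1$.

\emph{Step 3: the cut.} Put
\[
W=QU_+,\qquad Q(w)=\prod_{\lambda\in\Lambda_f}(w+\lambda)\Big/\prod_\zeta(w-\zeta).
\]
The function $W$ is real, holomorphic and nonzero on $\C\setminus\mathcal I$, and
it is asymptotic to an integer power of $w$ at infinity. It extends continuously
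to $\mathcal I$ from above. In the interior of $\mathcal I$, the function
$\Im W=Q\Im(1/\alpha_+)$ vanishes only at the poles of $f$. There are at most
$N_1$ of these. At these poles, and at the endpoints of $\mathcal I$, we have
$W\ne0$.

So $\arg W$ is a bounded harmonic function in the upper half-plane, continuous up
to the real line. It is constant on each of the two rays
$\R\setminus\mathcal I$. It varies by at most $\pi$ on each of the intervals into
which the poles divide $\mathcal I$. By the maximum principle and symmetry,
$|\arg(W/W(0))|\le\pi(N_1+1)$ in $|w|<p_0^2$. Since $N_1\ge1$, the
Borel--Carath\'eodory inequality gives $|W(w_t)|\le e^{CN_1t}|W(0)|$ for
$t\le p_0^2/2$.

Steps 2 and 3 yield
\[
|U_+(w_t)|\le|U_+(0)|\,e^{CN_1t}\prod_{\lambda\in\Lambda_f}|1+w_t/\lambda|^{-1}.
\]
Each $\lambda_j$ missing from this product exceeds $\delta+2$, so
$|1+w_t/\lambda_j|\le1$ for it when $t\le1$. We may therefore extend the product
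to all $j$. Now use \eqref{s1} and \eqref{s2}, and let
$\eta\uparrow\gamma_*-\delta$.
\end{proof}

\section{Stabilization for small viscosity}

We write $a\asymp b$ if $a/b$ stays between two positive constants independent of
$\nu$.

\begin{thm}\label{visc}
Fix $\delta>0$ and let $A=\nu A_0$. Suppose that the eigenvalues $\sigma_j$ of
$A_0$ are simple and that $\sigma_j\sim aj^{2/d}$, with $a>0$ and an integer
$d\ge1$. Let $m=1$ and $(b,\phi_j)\ne0$ for all $j$. Then, as $\nu\to0$,
\begin{align*}
\log\frac1{\gamma_*-\delta}&\asymp\nu^{-1/2}&&\text{if } d=1,\\
\gamma_*-\delta&\asymp\frac{\nu}{\log(1/\nu)}&&\text{if } d=2,\\
\gamma_*-\delta&\asymp\nu^{d/2}&&\text{if } d\ge3 .
\end{align*}
If any second actuator linearly independent of $b$ is added, then
$\gamma_*-\delta=1$ for every $\nu>0$.
\end{thm}

\begin{proof}
The last statement is Theorem \ref{two}. We have $N\asymp\nu^{-d/2}$. Both $S$ and
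the sum in Theorem \ref{one}(ii) are of order $\nu^{-1}\log(1/\nu)$ for $d=2$, and
of order $\nu^{-d/2}$ for $d\ge3$. In these cases $\sum1/\lambda_j=\infty$, so
parts (ii) and (iii) of Theorem \ref{one} give the result.

Let $d=1$. Then $S\asymp\nu^{-1}$ and
$\prod_{j\le N}\lambda_j\ge(c\nu)^N(N!)^2\ge e^{-CN}$, where constants may now
depend on $A_0$. Theorem \ref{one}(i) gives $\gamma_*-\delta\ge e^{-C/\sqrt\nu}$.

For small $\nu$, Proposition \ref{conv} applies, with $N_1\le C\nu^{-1/2}$. For
fixed $t$, the classical asymptotics of a canonical product with negative zeros
\cite[Theorem 4.1.1]{Boas} give
\[
\log\prod_{j\ge1}\Bigl|1+\frac{w_t}{\nu\sigma_j}\Bigr|\sim
\pi\cos\frac{3\pi}8\,\sqrt{\frac{t}{a\nu}}\qquad(\nu\to0).
\]
Fix $t$ so small that the right side is at least twice the exponent $CN_1t$ in the
proposition. Then $\min(\gamma_*-\delta,\ \nu\sigma_1/\delta)\le e^{-c/\sqrt\nu}$
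for small $\nu$. The minimum must then be $\gamma_*-\delta$.
\end{proof}

\section{Applications to viscoelastic fluids}

\subsection{Application to Oldroyd fluid}
Let $O\subset\R^d$, $d=2$ or $3$, be a bounded connected domain with smooth
boundary, and let $O_0\subset O$ be open and nonempty. For constants
$\mu,\kappa,\theta>0$, consider the Oldroyd system linearized at rest,
\begin{equation}\label{old}
\partial_ty-\mu\Delta y-\kappa\int_0^te^{-\theta(t-t')}\Delta y(t')\,dt'
+\nabla\mathsf p=\sum_{i=1}^mu_i(t)g_i,\qquad\nabla\cdot y=0,
\end{equation}
with $y=0$ on $\partial O$. The forces $g_i\in L^2(O_0)^d$ are extended by zero.
Let $\mathbb P$ be the Helmholtz projection, $H$ its range, and
$A_0=-\mathbb P\Delta$ the Stokes operator. In the time variable $\kappa t/\mu$,
system \eqref{old} takes the form \eqref{pide}, with
\[
A=\nu A_0,\qquad \nu=\mu^2/\kappa,\qquad\delta=\theta\mu/\kappa,\qquad
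b_i=(\mu/\kappa)\,\mathbb Pg_i .
\]
Let $M$ be the largest multiplicity of an eigenvalue of $A$ not exceeding
$\delta+2$, with $M=1$ if there is none. Below, ``generic'' means ``in a dense
$G_\delta$ set''.

\begin{thm}\label{fluid}
\begin{itemize}
\item[(i)] Let $m\ge\max(M,2)$. For generic $g_1,\dots,g_m$, there is a feedback
depending only on the present velocity such that
$|y(t)|\le Ce^{-(\theta+\kappa/\mu)t}|y_0|$. No control of these actuators gives a
larger rate for all $y_0$.
\item[(ii)] Let $m=1$ and suppose that the Stokes spectrum of $O$ is simple. Fix
$\theta$ and $\kappa/\mu$, and let $\mu\to0$. For generic $g_1$, the best rate of
such a feedback exceeds $\theta$ by an amount of exact order $\mu/\log(1/\mu)$ if
$d=2$, and of exact order $\mu^{3/2}$ if $d=3$.
\end{itemize}
\end{thm}

\begin{proof}
Stokes eigenfunctions are real analytic in $O$, so restriction to $O_0$ is
injective on each eigenspace. Hence, for an eigenspace of dimension at most $m$,
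injectivity of $B^*$ on it is an open and dense condition on $(g_i)$. The same is
true of the condition $B^*\phi_j\ne0$, for each $j$. It is also true of the linear
independence of the $\mathbb Pg_i$, because $\mathbb P$ fixes all solenoidal test
fields supported in $O_0$. By Baire's theorem these conditions hold simultaneously
for generic $(g_i)$.

Part (i) now follows from Theorem \ref{two} and Proposition \ref{barrier}. Part
(ii) follows from Theorem \ref{visc} and the Weyl law $\sigma_j\sim aj^{2/d}$ for
the Stokes operator \cite{Met}.
\end{proof}

The Stokes spectrum is simple for generic domains, by Ortega and Zuazua \cite{OZ}
for $d=2$ and by Chitour, Kateb and Long \cite{CKL} for $d=3$. On a domain with
simple spectrum, two actuators suffice in (i) for every viscosity.

\subsection{Application to Jeffreys fluid}
With the same boundary and incompressibility conditions, consider
\[
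\partial_ty-\mu\Delta y+\nabla\mathsf p=\nabla\cdot\tau+\sum_{i=1}^mu_ig_i,\qquad
\partial_t\tau+\theta\tau=\kappa\,(\nabla y+\nabla y^{T}),
\]
with initial stress $\tau_0\in L^2$. The variable
$z=-\kappa^{-1}A_0^{-1}\mathbb P\nabla\cdot\tau$ satisfies $z'=y-\theta z$. After
rescaling we obtain \eqref{sys}, with $|z_0|\le C\|\tau_0\|_{L^2}$. Our feedbacks
all satisfy \eqref{decay}, which allows $z_0\ne0$, and our upper bounds use only
$\tau_0=0$. So Theorem \ref{fluid} holds for the velocity of the Jeffreys fluid,
with $|y_0|$ replaced by $|y_0|+\|\tau_0\|_{L^2}$. The feedback does not need to
know the initial stress.

\section{Further Remarks}

Hypothesis (H2) cannot be omitted from Theorem \ref{two}. Suppose that all $b_i$
lie in an $A$-invariant subspace $X$ of dimension $n$. For any $K$, solutions
starting in $X$ stay there, and $\hat y=p\,(ps+qA+pBK)^{-1}y_0$. The $2n$ zeros in
$p$ of $\det_X(ps+qA+pBK)$ have product $\det_XA$. Hence
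\[
\gamma_*\le\delta+(\det\nolimits_XA)^{1/2n},
\]
which is less than $\omega_0$ if $\det_XA<1$. This is the geometric mean bound for
damped oscillators studied by Freitas and Lancaster \cite{FL}. It explains the
choice \eqref{L}: in general the feedback has to involve modes which already decay
fast enough.

Theorem \ref{two} gives no bound on the gain $K$, and the gains in its proof can
be very large. We do not know the least gain needed for a given rate. The exact
constants in Theorem \ref{visc} also remain open, as does the number of actuators
needed for a memoryless feedback when the kernel is a sum of several exponentials.

\end{document}
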